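# THE SAMPLE COMPLEXITY OF PARETO OPTIMALITY IN PAIRWISE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A score learned from pairwise comparisons is Pareto optimal (PO) if it agrees with every preference that all voters share. Existing methods that enforce PO on arbitrary data start from the list of unanimous pairs. A sample does not reveal this list, since a pair that is labeled once always looks unanimous. We ask how many comparisons are needed when pairs of $n$ alternatives are drawn from an arbitrary distribution, and each is labeled by a fresh anonymous voter from an arbitrary population of rankings. The goal is that the violated unanimous pairs have expected probability at most $\varepsilon$. For large $n$ and $\varepsilon$ below an absolute constant, we show that $\min\{n/\varepsilon^2,\ n^{3/2}/\varepsilon\}$ comparisons are necessary and sufficient for learning a score, up to factors polylogarithmic in $n$. A pairwise predictor that may be intransitive needs only $n/\varepsilon$, up to such factors, which is the cost of learning from a single voter. The learners that attain these rates are not efficient. We also give a polynomial-time learner that needs $\tilde O(n/\varepsilon^3)$ comparisons. It minimizes a convex surrogate over a relaxation of the Kemeny rule and rounds the result to a score.

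## 1 INTRODUCTION

Reward modeling, preference optimization and rank aggregation all turn comparisons made by many people into a single score. When these people disagree there is no true ranking to recover, but one can still ask the score to satisfy the axioms of social choice. One of the mildest is Pareto optimality (PO): an alternative that everyone prefers to another should receive the higher score. Minimizing a convex margin loss can violate PO even with unlimited data (Ge et al., 2024; Hollender & Kraiczy, 2026; Anonymous, 2026).

On arbitrary data, the known remedies give the unanimous pairs special treatment. Ge et al. (2024) impose them as constraints. Anonymous (2026) characterizes, under the name Pareto calibration, when a loss and a comparison measure yield PO. That work then restores PO by capping the loss on disputed pairs or by increasing the weight of unanimous ones. All of these methods need to know which pairs are unanimous. If far fewer than $n^2$ comparisons are spread evenly over $n$ alternatives, most observed pairs occur once and so appear unanimous. Even repeated labels cannot certify that nobody dissents. This raises the question of whether PO can be learned from a sample, and at what cost.

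We answer this question up to factors polylogarithmic in $n$. Pairs are drawn from an arbitrary distribution, and each is labeled by an independent voter from an arbitrary population of strict rankings. The *Pareto risk* of a score is the probability of drawing a unanimous pair that it violates. We show that the minimax expected Pareto risk after $m$ comparisons is
$$\tilde\Theta\Big(\min\Big\{1,\ \sqrt{n/m},\ n^{3/2}/m\Big\}\Big).$$
Thus a nearly linear number of comparisons suffices for any fixed accuracy, whatever the comparison graph and however much the voters disagree. The rate changes at $m=n^2$. Beyond that point it is faster, by a factor of about $\sqrt n$, than the order $n^2/m$ suggested by estimating each pair separately.

We then identify where the difficulty lies. A predictor that orients each pair, and is allowed to contain cycles, attains risk $\tilde O(n/m)$. For such a predictor, disagreement among voters costs only logarithmic factors. A score must also break every cycle of nearly unanimous pairs. To do so safely it has to find pairs on which somebody dissents, and this multiplies the sample complexity by about $\min\{1/\varepsilon,\sqrt n\}$.

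The upper bound combines an estimator that is accurate on rarely expressed preferences with a rounding procedure for the linear relaxation of the Kemeny rule. The exponent $3/2$ balances the two steps. The lower bound hides unanimous pairs inside long cycles by matching moments.

The optimal estimator takes exponential time. We therefore also analyze a convex surrogate, defined on matrices of preference probabilities. Followed by the same rounding, it attains expected Pareto risk $\varepsilon$ in polynomial time from $\tilde O(n/\varepsilon^3)$ comparisons.

## 2 PRELIMINARY

Let $\mathcal X=\{1,\dots,n\}$ with $n\ge2$, and let $\Sigma$ be the set of strict rankings of $\mathcal X$. A *design* $\mu$ is a distribution on unordered pairs of distinct alternatives, and we write $\mu_{ab}=\mu_{ba}$. A *population* $\nu$ is a distribution on $\Sigma$, with preference probabilities $p_{ab}:=\nu(a\succ b)$. The letter $e$ in a subscript denotes an ordered pair of distinct alternatives. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants.

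**Definition 2.1 (Sample).** *A comparison is generated by drawing a pair from $\mu$, drawing an independent voter from $\nu$, and recording the winner and the loser. It has law $\rho_{ab}=\mu_{ab}p_{ab}$. A sample consists of $m\ge1$ independent comparisons.*

We write $W_{ab}$ for the number of times $a$ beats $b$ in the sample, and $N_{ab}:=W_{ab}+W_{ba}$. Let $E_0:=\{(a,b):a\ne b,\ p_{ab}=0\}$ be the set of preferences that no voter holds. If $(a,b)\in E_0$, then $b$ is unanimously preferred to $a$.

**Definition 2.2 (Pareto risk).** *The Pareto risk of a score $h:\mathcal X\to\mathbb R$ is*
$$R(h):=\sum_{(a,b)\in E_0}\mu_{ab}\,\mathbf 1_{h(a)\ge h(b)}.$$
*A pairwise predictor is a $0$-$1$ matrix $T$ with zero diagonal and $T_{ab}+T_{ba}=1$ for $a\ne b$. Its Pareto risk is $R(T):=\sum_{e\in E_0}\mu_eT_e$.*

Thus $R(h)=0$ exactly when $h$ is PO for $\rho$ in the sense of Anonymous (2026). A ranking $\sigma$ is both a score and the pairwise predictor $T^\sigma_{ab}=\mathbf 1_{a\succ_\sigma b}$. Every voter in the support of $\nu$ has zero Pareto risk, but the sample does not say which comparisons came from the same voter. Convex margin losses already fail in this model.

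**Example 2.1.** *Let $\nu$ be uniform on $1\succ2\succ3\succ4$, $\ 4\succ1\succ2\succ3$ and $3\succ4\succ1\succ2$. Then $p_{12}=1$ and $p_{23}=p_{34}=p_{41}=2/3$. Put $\mu_{12}=1/13$ and $\mu_{23}=\mu_{34}=\mu_{41}=4/13$. Let $\phi$ be convex and differentiable at $0$, with $\phi'(0)<0$. By Jensen's inequality, the least value of $\sum\rho_{ab}\phi(h(a)-h(b))$ subject to $h(1)-h(2)=x$ is*
$$F(x)=\tfrac1{13}\phi(x)+\tfrac8{13}\phi(-x/3)+\tfrac4{13}\phi(x/3).$$
*This function is convex and $F'(0)=-\phi'(0)/39>0$. Every minimizing sequence therefore eventually has $x<0$ and Pareto risk $1/13$.*

### 2.1 Populations and the Kemeny Relaxation

The matrix $p$ belongs to $\mathcal P:=\operatorname{conv}\{T^\sigma:\sigma\in\Sigma\}$. The Kemeny rule optimizes a linear function over $\mathcal P$, and its standard linear relaxation replaces $\mathcal P$ by
$$\mathcal Q:=\big\{q\in[0,1]^{n\times n}:\ q_{aa}=0,\ \ q_{ab}+q_{ba}=1\ (a\ne b),\ \ q_{ac}\le q_{ab}+q_{bc}\big\}\supseteq\mathcal P.$$
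So $p$ is a directed distance, and $E_0$ is the set of pairs at distance zero.

Some structure of this kind is needed. Anonymous (2026) assumes only that $\rho$ is *Pareto realizable*, meaning that its unanimous pairs form no directed cycle. The Pareto risk of such a measure is again the mass of the violated unanimous pairs, but it cannot be made uniformly small from any finite sample.

**Proposition 2.1.** *For $n=3$, every $m$ and every learner that outputs a score, the supremum of the expected Pareto risk over Pareto realizable probability measures $\rho$ is at least $1/9$.*

## 3 HOW MANY COMPARISONS DOES PO NEED?

A learner maps the sample, and possibly random bits, to an output. Define
$$\mathfrak R_{\rm score}(n,m):=\inf_{\text{learner}}\ \sup_{\mu,\nu}\ \mathbb E\,R(\hat h),$$
and define $\mathfrak R_{\rm pair}(n,m)$ in the same way for learners that output a pairwise predictor. Neither definition limits computation.

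**Theorem 3.1 (Scores).** *Let $\psi(n,m):=\min\{1,\sqrt{n/m},\,n^{3/2}/m\}$. There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $m\ge1$,*
$$\frac{c\,\psi(n,m)}{\log^{7/2}n}\ \le\ \mathfrak R_{\rm score}(n,m)\ \le\ C\,\psi(n,m)\log^{7/2}n.$$
*The upper bound does not require knowing $\mu$. The lower bound holds even if $\mu$ is known.*

**Theorem 3.2 (Pairwise predictors).** *For all $n\ge4$ and $m\ge1$,*
$$c\min\{1,n/m\}\ \le\ \mathfrak R_{\rm pair}(n,m)\ \le\ C\,\frac{n\log^2n}{m}.$$
*The lower bound holds even for a single voter.*

Breaking ties does not increase the Pareto risk, so $\mathfrak R_{\rm pair}\le\mathfrak R_{\rm score}$. Inverting the two theorems gives the sample complexities stated in the abstract. For $m\ge n^2$, the two risks differ by a factor of $\sqrt n$, up to logarithms. This gap is purely statistical, since both output classes contain an element of zero risk.

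Section 4 gives the upper bounds and Section 5 the lower bounds. All proofs are in the appendix.

## 4 LEARNING A PARETO OPTIMAL SCORE

To cover restricted reward classes as well, let $\nu$ be supported on a known set $\mathcal H\subseteq\Sigma$ with $|\mathcal H|\le e^D$, where $D\ge1$. Write $\mathcal P_{\mathcal H}:=\operatorname{conv}\{T^\sigma:\sigma\in\mathcal H\}$. For $\mathcal H=\Sigma$ we take $D=n\log n$.

### 4.1 Estimating Rare Preferences

Fix a resolution $\delta\in(0,1]$ and let $k:=\lceil\log(2n^2)/\delta\rceil$. Let $\mathcal G$ be the set of averages of $k$ matrices $T^\sigma$ with $\sigma\in\mathcal H$, so that $\log|\mathcal G|\le kD$. A committee of $k$ voters represents any population at resolution $\delta$.

**Lemma 4.1.** *For every $q\in\mathcal P_{\mathcal H}$ there is $g\in\mathcal G$, called a sketch of $q$, such that $|\sqrt{g_e}-\sqrt{q_e}|\le\sqrt\delta$ for every $e$.*

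Two committees determine a set of preferences that are rare for the first and more common for the second. Let $\mathcal A$ be the family of all such sets,
$$A(g,g'):=\{e:\ g_e\le\delta,\ g'_e\ge25\delta\},\qquad g,g'\in\mathcal G.$$
Write $W(A):=\sum_{e\in A}W_e$ and $M_q(A):=\sum_{e\in A}N_eq_e$. Put $\Lambda:=\log(2|\mathcal G|^2)+1$ and $\lambda:=\log(2n^2)+1$. Our estimator $\hat q$ is a minimizer over $\mathcal P_{\mathcal H}$ of
$$\Gamma(q):=\max\Big\{\max_{A\in\mathcal A}\frac{\big(\sqrt{M_q(A)}-\sqrt{W(A)}\big)^2}{\Lambda},\ \ \max_e\frac{\big(\sqrt{N_eq_e}-\sqrt{W_e}\big)^2}{\lambda}\Big\}.$$

**Lemma 4.2.** *The random variable $\Gamma:=\Gamma(p)$ satisfies $\mathbb E\,\Gamma\le2$. Moreover,*
$$N_e\hat q_e\le\lambda\Gamma\quad\text{for all }e\in E_0,\qquad\quad\sum_{e\in E_0:\ \hat q_e>36\delta}N_e\hat q_e\le16\Lambda\Gamma.\tag{1}$$

Neither bound grows with $m$. The estimator may still assign probability up to $36\delta$ to a preference in $E_0$. Drawing a voter from $\hat q$ then costs order $\delta$, which leads to the rate $\sqrt{n/m}$. The faster rate requires a better way of turning $\hat q$ into a ranking.

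### 4.2 Rounding

Given $q\in\mathcal Q$ and $\tau>0$, keep an ordered partition of $\mathcal X$, starting from a single block. While some block $S$ has at least two elements, perform the following step.

1. Choose $v\in S$ that minimizes the number of $x\in S\setminus\{v\}$ with $q_{vx}<1/2$.
2. Call $t\in[0,1/2)$ *light* if at most $8\tau n$ alternatives $x\in\mathcal X$ satisfy $|q_{vx}-t|\le\tau$. Let $d(x)$ be the Lebesgue measure of the set of light $t<q_{vx}$.
3. Draw $\zeta$ from the exponential distribution with rate $\beta:=4\log(2n)$. Let $B:=\{x\in S:d(x)\le\zeta\}$. Replace $S$ by $B$ above $S\setminus B$, discarding the latter if it is empty.

The final partition is a ranking $\sigma$. Exponential radii are a standard device (Bartal, 1996; Bernstein et al., 2022). Restricting them to light values keeps the cuts away from crowded distances, and gives the second guarantee below.

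**Lemma 4.3.** *Let $K_n:=4\log(2n)\,(\log_2(2n)+1)$. The procedure takes at most $n$ steps in expectation, and*

*(i) $\mathbb P(a\succ_\sigma b)\le K_n\,q_{ab}$ for all $a\ne b$;*

*(ii) $\displaystyle\sum_{(a,b):\ 0<q_{ab}\le\tau}\frac{\mathbb P(a\succ_\sigma b)}{q_{ab}}\le8K_n\tau n^2$.*

Part (i) alone would bound the sum in (ii) by $K_nn^2$. With the extra factor $\tau$, the two parts of Equation 1 contribute about $\delta n^2$ and $n/\delta$ violated comparisons. These balance at $\delta\approx n^{-1/2}$.

**Theorem 4.1.** *There are learners, depending only on $\mathcal H$ and $m$, with the following guarantees for every design and every population supported on $\mathcal H$.*

*(i) One outputs a ranking in $\mathcal H$ with $\mathbb E\,R\le C\sqrt{D\log n/m}$.*

*(ii) One outputs a pairwise predictor with $\mathbb E\,R\le CD\log n/m$.*

*(iii) For $\mathcal H=\Sigma$, one outputs a ranking with $\mathbb E\,R\le Cn^{3/2}\log^{7/2}n/m$.*

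Taking $\mathcal H=\Sigma$ gives the upper bounds of Theorems 3.1 and 3.2. In linear social choice (Ge et al., 2024), alternatives have known features in $\mathbb R^d$ and voters rank them by linear rewards without ties. The $\binom n2$ tie hyperplanes cut out at most $n^{2d}$ rankings, so we may take $D=2d\log n$. With one-hot features, every ranking is linear. This gives the following consequence of Theorems 4.1 and 3.1.

**Corollary 4.1.** *In linear social choice, a linear reward with expected Pareto risk at most $C\sqrt{d/m}\,\log n$ can be learned for every design and population. For $d\ge n_0$ and $d\le m\le d^2$, there are features for $n=d$ alternatives on which every learner of scores has worst-case expected Pareto risk at least $c\sqrt{d/m}/\log^{7/2}d$.*

## 5 HIDING THE UNANIMOUS PAIRS

The lower bound forces the learner to cut a long cycle at one of many stages. Some stages contain no unanimous pair and others contain many, but the two kinds produce almost the same data. We start from two distributions with matching moments, as in lower bounds for support size estimation (Wu & Yang, 2019).

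**Lemma 5.1.** *For every integer $r\ge1$ there are distributions $P_0$ on $[0,r^2]$ and $P_1$ on $[1,r^2]$ whose moments of order less than $r$ agree, and such that $P_0(\{0\})\ge r^{-1/2}$.*

**The design.** Let $r:=\lceil\log_2n\rceil$, and let $s\ge r$ be an integer with $8r^2s^2\le n-2$. Put $J:=2r^2s$ and $\delta:=1/J$. A *ring* consists of disjoint layers $U_1,V_1,\dots,U_{2J},V_{2J}$, each of $s$ alternatives, with indices modulo $2J$. *Stage* $i$ is the set of arcs $U_i\times V_i$. The arcs in $V_i\times U_{i+1}$ are called *links*.

We use $L:=\lfloor(n-2)/(8r^2s^2)\rfloor$ disjoint rings, which have at most $ns$ arcs in total. The pair underlying each arc has design mass
$$w:=\min\Big\{\frac1{ns},\ \frac s{16m}\Big\}.$$
The remaining mass is placed on two alternatives outside the rings.

**The population.** In each ring and for each $j\le J$, an independent fair coin declares one of the stages $2j-1,2j$ *open* and the other *blocked*. Each stage arc $(a,b)$ then receives an independent value $\xi_{ab}$, drawn from $P_1$ if its stage is open and from $P_0$ if it is blocked.

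**Lemma 5.2.** *For every outcome of these draws, there is a population with $p_{ba}=0$ on every link $(a,b)$ and $p_{ba}=\delta\xi_{ab}$ on every stage arc $(a,b)$.*

A score *reverses* an arc $(a,b)$ if $h(a)\le h(b)$. A stage arc is *clean* if $W_{ba}=0$. The learner can safely reverse an arc on which it has seen dissent, but there are too few such arcs to break all cycles.

**Lemma 5.3.** *If at least half of the arcs in every stage of a ring are clean, then every score reverses at least $s^2/4$ arcs of that ring that are either links or clean.*

Links are unanimous, and a clean arc in a blocked stage is unanimous with probability at least $r^{-1/2}$. The learner cannot tell which stages are blocked, so it pays in every ring.

**Theorem 5.1.** *For $n\ge n_0$ and $r,s,w$ as above, every learner of scores has, for this design and some population, $\mathbb E\,R(\hat h)\ge(n-2)\,w/(512\,r^{5/2})$.*

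Choosing $s\approx\sqrt{m/n}$ gives the rate $\sqrt{n/m}$. A ring has about $s^2$ alternatives, so $s$ cannot exceed about $\sqrt n$, and there the rate becomes $n^{3/2}/m$.

## 6 A CONVEX SURROGATE

We now replace the estimator of Section 4.1 by a convex program. Let $\gamma:=\lceil\log_2n\rceil+1$. Let $\mathcal C$ be the set of $q\in\mathcal Q$ that can be written as $q_{ab}=\langle x_a,y_b\rangle$ for all $a,b$, with $\|x_a\|^2\le\gamma$ and $\|y_b\|^2\le\gamma$. This is a semidefinite constraint, and $\mathcal P\subseteq\mathcal C$. Put $\delta:=\min\{1,(\gamma^2n/m)^{1/3}\}$ and define the smoothed log loss
$$\mathcal L(q):=-\frac1m\sum_eW_e\log(q_e+\delta).$$
The learner finds $\hat q\in\mathcal C$ with $\mathcal L(\hat q)\le\min_{\mathcal C}\mathcal L+\delta$ and rounds it as in Section 4.2, with $\tau=1$.

**Theorem 6.1.** *This learner runs in expected time polynomial in $n$ and $m$. For every design and every population, its output satisfies*
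$$\mathbb E\,R(\hat\sigma)\le C\,(n/m)^{1/3}\log^{8/3}n.$$

Hence $O(n\log^8n/\varepsilon^3)$ comparisons suffice for expected Pareto risk $\varepsilon$. The learner never tests a pair for unanimity. It avoids the failure in Example 2.1 because it fits the preference probabilities first and forms a score only afterwards.

## 7 RELATED WORK

**Axioms for preference learning.** Noothigattu et al. (2020) study the axioms satisfied by maximum likelihood estimators from comparisons. Ge et al. (2024) show that convex losses fail PO for linear rewards. Hollender & Kraiczy (2026) extend the failure to richer classes, and recover PO under uniform comparison directions. Anonymous (2026) treats unrestricted scores and a given comparison measure, and is the starting point of this work. The guarantees in these papers concern given profiles, data or measures, whereas ours concern unanimity in an unobserved population. Halpern et al. (2026) survey the area.

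**Finite samples.** The closest statistical result is that of Halpern et al. (2025), who learn small ensembles of rewards that match $p$ in squared error. By Cauchy–Schwarz, their approximation and generalization bounds imply that a random member of an empirically optimal ensemble has Pareto risk $\varepsilon$ after $\tilde O(n/\varepsilon^6)$ comparisons. Their approximation also samples a committee, as in Lemma 4.1. Aiyer & Shao (2026) study how many repeated comparisons are needed for ranking under heterogeneity. We know of no earlier minimax rate for PO, nor of an earlier polynomial-time guarantee with nearly linear sample size for arbitrary designs and populations.

**Techniques.** Our estimator follows the minimum distance method of Yatracos (1985). Rounding fractional feedback arc sets by growing balls goes back to Seymour (1995) and Even et al. (1998), and Lemma 4.3(i) is a form of directed low-diameter decomposition (Bernstein et al., 2022). Lemma 4.3(ii) is a weighted, pairwise-controlled relative of the theorem of Fox et al. (2010) that digraphs without short cycles have small feedback arc sets. The dyadic decomposition of rankings in Section 6 is in the spirit of Hazan et al. (2012), and the use of Grothendieck's inequality follows Srebro & Shraibman (2005).

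## 8 CONCLUSION

We determined, up to logarithmic factors, how many anonymous comparisons are needed to approach Pareto optimality for arbitrary designs and populations of rankings. Disagreement is almost free for a pairwise predictor and polynomially costly for a score. Two gaps remain. We do not know whether the optimal rate for scores can be attained in polynomial time. For linear rewards, our bounds match only when $m\le d^2$.

## REFERENCES

S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.

Anonymous. Pareto calibration for pairwise learning. Under review at ICLR 2027, 2026.

Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *FOCS*, 2022.

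S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

G. Even, J. Naor, B. Schieber, and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 20, 1998.

J. Fox, P. Keevash, and B. Sudakov. Directed graphs without short cycles. *Combinatorics, Probability and Computing*, 19, 2010.

L. Ge, D. Halpern, E. Micha, A. D. Procaccia, I. Shapira, Y. Vorobeychik, and J. Wu. Axioms for AI alignment from human feedback. *NeurIPS*, 2024.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

D. Halpern, E. Micha, A. D. Procaccia, and I. Shapira. Pairwise calibrated rewards for pluralistic alignment. arXiv:2506.06298, 2025.

D. Halpern, E. Micha, A. D. Procaccia, B. Schiffer, I. Shapira, and S. Zhang. AI alignment from social choice perspectives. arXiv:2606.21550, 2026.

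E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

A. Hollender and S. Kraiczy. Enforcing axioms for AI alignment under loss-based rules. *ICLR*, 2026. arXiv:2611.13369.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

R. Noothigattu, D. Peters, and A. D. Procaccia. Axioms for learning from pairwise comparisons. *NeurIPS*, 2020.

P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15, 1995.

N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.

## A PROOF FOR GENERAL COMPARISON MEASURES

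*Proof of Proposition 2.1.* Let $\rho^0$ be uniform on the three arcs of a directed triangle. For $i=1,2,3$ and $\eta\in(0,1)$, obtain $\rho^i$ by reversing each arc other than the $i$-th with probability $\eta$. Only arc $i$ is unanimous under $\rho^i$, so $\rho^i$ is Pareto realizable.

Every score violates at least one arc of the triangle. Hence, on samples from $\rho^0$, the learner violates some arc $i$ with probability at least $1/3$. Samples from $\rho^0$ and $\rho^i$ are within total variation distance $m\eta$. The expected risk under $\rho^i$ is therefore at least $\frac13(\frac13-m\eta)$. Let $\eta\to0$. □

## B PROOFS OF THE UPPER BOUNDS

We use the Chernoff bound in the following form.

**Lemma B.1.** *If $Y$ is a sum of independent Bernoulli variables with $\mathbb EY=M$, then $\mathbb P(|\sqrt Y-\sqrt M|\ge t)\le2e^{-t^2}$ for $t>0$. For any $I$ such sums, possibly dependent on each other,*
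$$\mathbb E\max_i\big(\sqrt{Y_i}-\sqrt{M_i}\big)^2\le\log(2I)+1.$$

*Proof.* The case $M=0$ is trivial. Otherwise, the Chernoff bound for the upper or lower tail at $y\ge0$ is $\exp(-[y\log(y/M)-y+M])$. The inequality $\log z\ge2(1-z^{-1/2})$ shows that the bracket is at least $(\sqrt y-\sqrt M)^2$. For the second claim, integrate the tail bound $\min\{1,2Ie^{-u}\}$ over $u\ge0$. □

For a pairwise predictor $T$, let $\hat R(T):=\frac1m\sum_{e\in E_0}N_eT_e$. This quantity is used only in the analysis.

**Lemma B.2.** *If a learner outputs a member $\hat T$ of a fixed finite family $\mathcal T$, then*
$$\mathbb E\,R(\hat T)\le2\,\mathbb E\,\hat R(\hat T)+\frac{2(\log(2|\mathcal T|)+1)}m.$$

*Proof.* For fixed $T$, the variable $m\hat R(T)$ counts the sampled pairs that are unanimous and misoriented by $T$. It is binomial with mean $mR(T)$. Use $R\le2\hat R+2(\sqrt R-\sqrt{\hat R})^2$ and apply Lemma B.1 to the family $\mathcal T$. □

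*Proof of Lemma 4.1.* Write $q$ as the mean of $T^\sigma$ under a distribution on $\mathcal H$, and let $g$ be the average of $k$ independent draws. Then $kg_e$ is binomial with mean $kq_e$. By Lemma B.1, the claimed inequality fails at $e$ with probability at most $2e^{-k\delta}\le n^{-2}$. There are fewer than $n^2$ ordered pairs. □

*Proof of Lemma 4.2.* Condition on the unordered pairs in the sample. Each $W(A)$ is then a sum of independent Bernoulli variables, one per comparison, with mean $M_p(A)$. Likewise $W_e$ is binomial with mean $N_ep_e$. By Lemma B.1, each of the two terms in $\Gamma(p)$ has expectation at most $1$. So $\mathbb E\,\Gamma\le2$.

Since $p\in\mathcal P_{\mathcal H}$, we have $\Gamma(\hat q)\le\Gamma$. For $e\in E_0$ we have $W_e=0$, which gives $N_e\hat q_e\le\lambda\Gamma$.

Let $g$ and $g'$ be sketches of $p$ and $\hat q$, and let $A:=A(g,g')$. If $e\in E_0$ and $\hat q_e>36\delta$, then $g_e\le\delta$ and $g'_e\ge25\delta$, so $e\in A$. It therefore suffices to bound $M_{\hat q}(A)$.

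Every $e\in A$ has $p_e\le4\delta$ and $\hat q_e\ge16\delta$. Thus $M_p(A)\le M_{\hat q}(A)/4$, and
$$\tfrac12\sqrt{M_{\hat q}(A)}\le\sqrt{M_{\hat q}(A)}-\sqrt{M_p(A)}\le\sqrt{\Lambda\Gamma(\hat q)}+\sqrt{\Lambda\Gamma(p)}\le2\sqrt{\Lambda\Gamma}.$$
The middle inequality compares both square roots with $\sqrt{W(A)}$. Squaring finishes the proof. □

*Proof of Lemma 4.3.* We first bound the number of steps. The number of $x$ with $|q_{vx}-t|\le\tau$ has integral at most $2\tau n$ in $t$. By Markov's inequality, the light set has measure at least $1/4$. Hence $d(x)\ge1/4$ whenever $q_{vx}\ge1/2$.

Each unordered pair has at most one orientation with $q<1/2$. So the chosen $v$ has at most $(|S|-1)/2$ elements $x\in S\setminus\{v\}$ with $q_{vx}<1/2$. Also $v\in B$, because $d(v)=0$. Call a step *good* if $\zeta<1/4$. In a good step,
$$0\le|B|-1\le(|S|-1)/2,$$
and the block splits. There are therefore at most $n-1$ good steps. Each step is bad with probability $e^{-\beta/4}=1/(2n)$, independently of the past. The expected number of bad steps is thus at most $(n-1)/(2n-1)\le1$.

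Let $I_a$ be the number of steps in which $a\in B$. Each good step with $a\in B$ at least halves the number of other elements in the block of $a$, so there are at most $\log_2(2n)$ such steps. Hence $\beta\,\mathbb EI_a\le K_n$.

Now $a\succ_\sigma b$ if and only if some step has $a\in B$ and $b\in S\setminus B$. Condition on the history before a step with $a,b\in S$. Then
$$\mathbb P(a\in B,\ b\notin B)=\big(e^{-\beta d(a)}-e^{-\beta d(b)}\big)_+\le\beta\,\big(d(b)-d(a)\big)_+\,\mathbb P(a\in B).\tag{2}$$
The triangle inequality gives $(d(b)-d(a))_+\le(q_{vb}-q_{va})_+\le q_{ab}$. Summing Equation 2 over the steps and taking expectations gives $\mathbb P(a\succ_\sigma b)\le\beta q_{ab}\,\mathbb EI_a$. This proves (i).

For (ii), fix a step and $a\in S$. Consider those $b\in S$ with $q_{ab}\le\tau$ and $d(b)>d(a)$. All of them have $q_{vb}\in[q_{va},q_{va}+\tau]$. If there is at least one such $b$, this interval contains a light point $t$. All such $b$ then satisfy $|q_{vb}-t|\le\tau$, so there are at most $8\tau n$ of them.

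Divide Equation 2 by $q_{ab}$ and sum over $b\in S$ with $0<q_{ab}\le\tau$. The result is at most $8\tau n\beta\,\mathbb P(a\in B)$. Summing over the steps and over $a$ proves (ii). □

*Proof of Theorem 4.1.* Throughout, $\Lambda\le CD\log n/\delta$.

(i) Let $\delta:=\sqrt{D\log n/m}$. If $\delta>1$, the claim is trivial. Otherwise, write $\hat q$ as a mixture of rankings in $\mathcal H$ and draw $\hat\sigma$ from that mixture. Since $\sum_{e\in E_0}N_e\le m$, Equation 1 gives
$$\mathbb E\,\hat R(\hat\sigma)=\frac1m\,\mathbb E\sum_{e\in E_0}N_e\hat q_e\le36\delta+\frac{32\Lambda}m\le C\delta.$$
Apply Lemma B.2 with $\mathcal T=\mathcal H$.

(ii) Let $\delta:=1/100$, and let $g'$ be a sketch of $\hat q$. Let $\hat T$ be the majority relation of $g'$, with ties broken by a fixed rule. Then $\hat T$ belongs to a fixed family of size at most $|\mathcal G|$.

If $\hat T_e=1$, then $g'_e\ge1/2$. So $\sqrt{\hat q_e}\ge\sqrt{1/2}-0.1>0.6$, and $\hat q_e>36\delta>1/3$. Equation 1 gives $m\hat R(\hat T)\le48\Lambda\Gamma$. Apply Lemma B.2.

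(iii) Let $\delta:=\sqrt{\log n/n}$, and round $\hat q\in\mathcal P\subseteq\mathcal Q$ with $\tau:=36\delta$. Condition on the sample and split $E_0$ into three parts.

- Pairs with $\hat q_e=0$ contribute nothing, by Lemma 4.3(i).
- Pairs with $\hat q_e>\tau$ contribute at most $16K_n\Lambda\Gamma$ to the expectation of $m\hat R(\hat\sigma)$, by Lemma 4.3(i) and Equation 1.
- The remaining pairs have $N_e\le\lambda\Gamma/\hat q_e$. They contribute at most $8K_n\tau n^2\lambda\Gamma$, by Lemma 4.3(ii).

Taking expectations over the sample,
$$m\,\mathbb E\,\hat R(\hat\sigma)\le C\log^2n\,\Big(\frac{n\log^2n}\delta+\delta n^2\log n\Big)\le Cn^{3/2}\log^{7/2}n.$$
Apply Lemma B.2 with $\mathcal T=\Sigma$. □

## C PROOFS OF THE LOWER BOUNDS

*Proof of Lemma 5.1.* Let $X+r$ be binomial with parameters $2r$ and $1/2$. The $2r$-th finite difference annihilates polynomials of degree less than $2r$. Hence $\mathbb E[(-1)^XX^{2j}]=0$ for $0\le j<r$. The case $j=0$ shows that $X$ is even with probability $1/2$.

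Let $P_0$ and $P_1$ be the laws of $X^2$ conditional on $X$ being even and odd, respectively. Their moments of order less than $r$ agree, and $P_0(\{0\})=2\binom{2r}r4^{-r}\ge r^{-1/2}$. □

*Proof of Lemma 5.2.* We describe a random voter on one ring. The rings and the remaining alternatives are then concatenated in a fixed order. Let $o_i=1$ if stage $i$ is open and $o_i=0$ otherwise. For an arc $(a,b)$ of stage $i$, put
$$\pi_{ab}:=\frac{s\delta\,(\xi_{ab}-o_i)}{1-\delta o_i}.$$
We have $\pi_{ab}\ge0$ because $P_1$ is supported on $[1,r^2]$. We have $\pi_{ab}\le2s\delta r^2=1$ because $\delta\le1/2$.

The voter chooses one of the $J$ open stages uniformly, say $i^*$. The voter ranks $V_{i^*}$ first, then the sets $U_i\cup V_i$ for $i=i^*+1,\dots,i^*+2J-1$ in this order, and $U_{i^*}$ last.

To order $U_i\cup V_i$, the voter picks $b\in V_i$ uniformly and forms a set $Y\subseteq U_i$ by including each $a$ with probability $\pi_{ab}$. The order is
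$$U_i\setminus Y\ \succ\ b\ \succ\ Y\ \succ\ V_i\setminus\{b\},$$
with arbitrary orders inside the listed sets.

Every voter agrees with every link. An arc $(a,b)$ of stage $i$ is reversed with probability $\delta o_i+(1-\delta o_i)\pi_{ab}/s=\delta\xi_{ab}$. □

*Proof of Lemma 5.3.* Independently in each stage $i$, choose a uniformly random clean arc $(a_i,b_i)$. Together with the links $(b_i,a_{i+1})$, these arcs form a directed cycle. The score must reverse at least one arc of this cycle.

A given clean arc is used with probability at most $2/s^2$. A given alternative is an endpoint of the arc chosen in its stage with probability at most $2/s$, so a given link is used with probability at most $4/s^2$. Taking expectations proves the claim. □

*Proof of Theorem 5.1.* Call the choice of open and blocked stages the *types*. Let $\mathbf P$ be the joint law of the types, the sample and the output when the population is drawn as in Section 5. Let $\mathbf Q$ be the joint law obtained by drawing every $\xi_{ab}$ from $P_1$, whatever the types, and again labeling stage arcs with dissent probabilities $\delta\xi_{ab}$. Under $\mathbf Q$, the types are independent of the sample and the output.

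*Step 1: the two laws are close.* Condition on the types and on the unordered pairs in the sample. The labels on different arcs are then independent under both laws, and their distributions differ only in blocked stages.

Consider an arc of a blocked stage with $N$ labels. Record the labels as $y\in\{0,1\}^N$, where $1$ means dissent. The likelihood is a polynomial in $\xi$,
$$(\delta\xi)^{|y|}(1-\delta\xi)^{N-|y|}=\sum_jc_{y,j}\,\xi^j,\qquad\text{with}\qquad\sum_y|c_{y,j}|=\binom Nj(2\delta)^j.$$
The $j$-th moments of $P_0$ and $P_1$ agree for $j<r$ and differ by at most $r^{2j}$ otherwise. Since $2\delta r^2=1/s$, the two laws of $y$ are within total variation distance $\frac12\sum_{j\ge r}\binom Njs^{-j}$.

Now $N$ is binomial with parameters $m$ and $w$, so $\mathbb E\binom Nj\le(mw)^j\le(s/16)^j$. The expected distance for one arc is therefore at most $16^{-r}\le n^{-4}$. Summing over at most $n^2$ arcs gives $\mathrm{TV}(\mathbf P,\mathbf Q)\le n^{-2}$.

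*Step 2: most arcs are clean.* Work under $\mathbf Q$ and condition on $\xi$. The number of dissenting labels in a stage is binomial, with mean at most $mws^2\delta r^2\le s^2/32$. By Lemma B.1, it exceeds $s^2/2$ with probability at most $2e^{-s^2/4}$. There are at most $n$ stages, and $s\ge\log_2n$. So for large $n$, with $\mathbf Q$-probability at least $3/4$, at least half of the arcs in every stage are clean.

*Step 3: the learner cuts in the wrong places.* Fix a ring. Let $F$ count its reversed links and its reversed clean arcs in blocked stages. Let $F'$ be the same count with open and blocked stages exchanged. On the event of Step 2, Lemma 5.3 gives $F+F'\ge s^2/4$.

Under $\mathbf Q$, the variables $F$ and $F'$ have the same law, because the types are symmetric and independent of the sample and the output. Hence $\mathbf Q(F\ge s^2/8)\ge3/8$. By Step 1, $\mathbf P(F\ge s^2/8)\ge1/4$ for large $n$. Thus $\mathbb E_{\mathbf P}F\ge s^2/32$.

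*Step 4: these cuts violate PO.* Work with the true experiment and condition on the types, the sample and the output. For a clean arc in a blocked stage, the likelihood $(1-\delta\xi)^N$ is largest at $\xi=0$. The conditional probability that $\xi=0$ is therefore at least $P_0(\{0\})\ge r^{-1/2}$, and in that case the arc is unanimous. Links are always unanimous.

Each reversed unanimous arc adds $w$ to the risk. Summing over the $L\ge(n-2)/(16r^2s^2)$ rings,
$$\mathbb E\,R(\hat h)\ge w\,r^{-1/2}\,L\,\frac{s^2}{32}\ge\frac{(n-2)\,w}{512\,r^{5/2}}.$$
This is an average over populations, so some population has at least this expected risk. □

*Proof of the lower bound in Theorem 3.1.* Let $s_{\max}:=\lfloor\sqrt{(n-2)/8}\,/r\rfloor$. For large $n$ we have $s_{\max}\ge r$ and $s_{\max}\ge c\sqrt n/r$. Let $s_0:=\lceil\sqrt{m/n}\rceil$, and choose $s$ as follows.

- If $s_0<r$, take $s=r$. Then $m\le nr^2$, so $nw\ge1/(16r)$.
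- If $r\le s_0\le s_{\max}$, take $s=s_0$. Then $\sqrt{m/n}\le s\le2\sqrt{m/n}$, so $nw\ge\frac1{16}\sqrt{n/m}$.
- If $s_0>s_{\max}$, take $s=s_{\max}$. Then $m>ns^2$, so $nw=ns/(16m)\ge cn^{3/2}/(rm)$.

In each case $nw\ge c\,\psi(n,m)/r$, and Theorem 5.1 gives the bound. The design depends only on $n$ and $m$, so revealing it does not help the learner. □

*Proof of the lower bound in Theorem 3.2.* This is the usual argument for realizable learning. Give each of $\lfloor n/2\rfloor-1$ disjoint pairs mass $w':=\min\{1/n,1/(2m)\}$, and put the remaining mass on one further disjoint pair. Let a single voter orient these pairs independently and uniformly.

Each of the first $\lfloor n/2\rfloor-1$ pairs is absent from the sample with probability at least $1/2$. In that case it is misoriented with probability $1/2$. The expected risk is at least $(\lfloor n/2\rfloor-1)w'/4$. □

## D PROOF FOR THE CONVEX SURROGATE

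*Proof of Theorem 6.1.* *Feasibility of $p$.* Fix a ranking, and encode the positions $0,\dots,n-1$ by binary strings of length $\gamma-1$. Index coordinates by the binary strings $z$ of length less than $\gamma-1$. Let $x_a(z)=1$ if the code of $a$ begins with $z0$, and let $y_b(z)=1$ if the code of $b$ begins with $z1$. All other entries are zero.

Then $\langle x_a,y_b\rangle=\mathbf 1_{a\succ b}$, and the squared norms are at most $\gamma-1$. The set $\mathcal C$ is convex, since it is the intersection of $\mathcal Q$ with a projection of a convex set of Gram matrices. Hence $\mathcal P\subseteq\mathcal C$.

*Running time.* We optimize over positive semidefinite $2n\times2n$ matrices with diagonal entries at most $\gamma$ and off-diagonal block in $\mathcal Q$. Consider the matrix with diagonal blocks $\frac12\mathbf 1\mathbf 1^\top+I$ and off-diagonal blocks $\frac12(\mathbf 1\mathbf 1^\top-I)$. Its eigenvalues are at least $1/2$, and it satisfies all nontrivial inequality constraints with slack at least $1/2$.

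The feasible set is therefore bounded and contains a ball of inverse polynomial radius within the equality constraints. The objective is convex and $1/\delta$-Lipschitz in the maximum norm. The ellipsoid method (Grötschel et al., 1988) thus finds $\hat q$ in time polynomial in $n$ and $m$. Rounding takes expected polynomial time by Lemma 4.3.

*Risk.* If $\gamma^2n>m$, the claimed bound is trivial, so assume $\delta^3=\gamma^2n/m$. Let $\Xi$ be the matrix with zero diagonal and entries
$$\Xi_e:=\frac{W_e/m-\mu_ep_e}{p_e+\delta}.$$
From $\mathcal L(\hat q)\le\mathcal L(p)+\delta$ and $\log z\le z-1$,
$$-\delta\le\sum_e\frac{W_e}m\cdot\frac{\hat q_e-p_e}{p_e+\delta}=\langle\Xi,\hat q-p\rangle+\sum_e\mu_e\,\frac{p_e(\hat q_e-p_e)}{p_e+\delta}.\tag{3}$$
For $e\notin E_0$, the last fraction equals $(\hat q_e-p_e)+\delta\,\frac{p_e-\hat q_e}{p_e+\delta}$, which is at most $(\hat q_e-p_e)+\delta$. For $e\in E_0$ it is zero, which equals $(\hat q_e-p_e)-\hat q_e$. Summing over ordered pairs, we have $\sum_e\mu_e(\hat q_e-p_e)=0$ and $\sum_e\mu_e=2$. Equation 3 therefore gives
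$$\sum_{e\in E_0}\mu_e\hat q_e\le3\delta+\langle\Xi,\hat q-p\rangle.\tag{4}$$

Let $\|\Xi\|:=\max_{f,f'\in\{\pm1\}^n}\sum_{a,b}\Xi_{ab}f_af'_b$. Grothendieck's inequality, whose constant is less than $2$ (Krivine, 1979), states that $|\sum\Xi_{ab}\langle x_a,y_b\rangle|\le2\|\Xi\|$ for all vectors of norm at most $1$. Applying it to $\hat q$ and to $p$ gives $\langle\Xi,\hat q-p\rangle\le4\gamma\|\Xi\|$.

For fixed $f,f'$, the sum $\sum\Xi_{ab}f_af'_b$ is a centered average of $m$ independent copies of $f_af'_b/(p_{ab}+\delta)$, where $(a,b)\sim\rho$. This variable is bounded by $1/\delta$, and its second moment is
$$\sum_e\frac{\mu_ep_e}{(p_e+\delta)^2}\le\frac1{2\delta}.$$
Bernstein's inequality (Boucheron et al., 2013) and a union bound over the $4^n$ sign patterns give
$$\mathbb E\|\Xi\|\le C\Big(\sqrt{\frac n{\delta m}}+\frac n{\delta m}\Big)\le\frac{C\delta}\gamma,$$
where we used $n/(\delta m)=\delta^2/\gamma^2\le1$.

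By Equation 4, $\mathbb E\sum_{e\in E_0}\mu_e\hat q_e\le C\delta$. Finally, Lemma 4.3(i) yields
$$\mathbb E\,R(\hat\sigma)\le K_n\,\mathbb E\sum_{e\in E_0}\mu_e\hat q_e\le C\,(n/m)^{1/3}\log^{8/3}n.\qquad□$$
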